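# Anytime-Valid Inference for U-statistics under Unknown Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a single confidence sequence for the mean of a degree-two U-statistic that does not require knowing whether the kernel is degenerate. Its asymptotic time-uniform coverage holds uniformly over classes containing nondegenerate, degenerate and nearly degenerate laws. Coverage needs only logarithmically more than two moments and no assumption on the spectrum.

At a degenerate law the expected length is always $o(\sqrt{\log\log n}/n)$. It is $O(1/n)$ whenever the eigenvalues satisfy $\sum_j\lambda_j^2\log^2j<\infty$. This removes the iterated logarithm from the rate $\log\log n/n$ of Cai, Hu and Li, which was obtained with degeneracy known. The order $1/n$ cannot be improved even by a uniformly valid fixed-sample interval.

At a nondegenerate law the half-width is asymptotic to $2\sigma\sqrt{2\log\log n/n}$. For positive semidefinite kernels, the sequence excludes zero above the threshold $2\lambda_1\log\log n/n$. Both constants are locally sharp.

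## 1 Introduction

The variance, Gini's mean difference and the squared maximum mean discrepancy (MMD) all have the form $\theta=\mathbb Eh(X_1,X_2)$ and are estimated by a U-statistic $U_n$ [8, 9, 21]. If the first Hoeffding projection of $h$ is nonzero, the error of $U_n$ is asymptotically Gaussian on the scale $n^{-1/2}$. If that projection vanishes, the limit is a Gaussian chaos on the scale $n^{-1}$.

Which case holds depends on the unknown law. The MMD kernel is degenerate when the two distributions agree, and the variance kernel is degenerate for a fair coin. Near such laws neither approximation is adequate alone, so an interval for $\theta$ has to work in both regimes and between them.

A confidence sequence covers its target at all sample sizes simultaneously [10, 19]. Its asymptotic version asks for this from a starting time $m\to\infty$ [22], possibly uniformly over a class of laws [23]. For a mean, continuous monitoring costs a factor $\sqrt{\log\log n}$ [6].

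Cai, Hu and Li [2] developed asymptotic confidence sequences for U-statistics, with one procedure for each regime. Their nondegenerate result (Theorem 3 there) assumes four moments. Their degenerate result (Theorem 6 there) gives a one-sided boundary of order $\log\log n/n$. It assumes $\mathbb E(h\log|h|)^2<\infty$, summable eigenvalues, and a polynomial rate of spectral estimation. They leave local degeneracy and automatic switching between the regimes open.

Two later papers also take degeneracy as known. Liu, Feng, Peng and Wang [15] obtain exact asymptotic size by a bootstrap, with a boundary of order $\log n/n$, summable eigenvalues and $p>2$ moments. Li, Cai and Hu [14] avoid spectral assumptions by row normalization, and obtain the radius $\sqrt{\log n\log\log\log n}/n$ under four moments. For the MMD with a bounded kernel, the nonasymptotic bounds of Manole and Ramdas [16] adapt to the regime but retain a term of order $\log\log n/n$. Uniform inference under degeneracy at a fixed sample size is studied in [13].

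We give one sequence with the following properties.

1. Its coverage is uniform across the two regimes and the transition between them (Theorem 1).
2. At nondegenerate laws it attains the constant in the law of the iterated logarithm (Theorem 2).
3. At degenerate laws its expected length is $O(1/n)$, under assumptions weaker than those of [2] (Theorem 3).
4. Near a degenerate law, its detection threshold involves the largest eigenvalue, where the boundary of [2] involves the sum of the positive eigenvalues (Theorem 4).

Theorem 5 gives the corresponding lower bounds.

The third property may seem to conflict with the law of the iterated logarithm, by which $n|U_n-\theta|$ is of order $\log\log n$ infinitely often [3]. However, these excursions can be seen in the empirical Gram matrix. The interval widens while one is under way and is short the rest of the time.

Several ingredients are classical. We use a supermartingale of Delyon [4], stitching [10], and reverse-martingale maximal inequalities as in [16]. One part of the construction reweights the sample over a $\chi^2$ ball, as in generalized empirical likelihood [5, 18]. Approximation of a spectrum by Gram matrices is developed in [11]. The lower bounds adapt arguments of Le Cam and of Farrell [6].

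Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

**Hoeffding decomposition.** Let $X_1,X_2,\dots$ be i.i.d. with law $P$, let $h$ be symmetric and square integrable, and let $U_n$ be the average of $h(X_i,X_l)$ over distinct $i,l\le n$. Put
$$h_1(x)=\mathbb Eh(x,X_2)-\theta,\qquad h_2(x,y)=h(x,y)-\theta-h_1(x)-h_1(y).$$
Then
$$U_n-\theta=\frac2n\sum_{i=1}^nh_1(X_i)+R_n,$$
where $R_n$ is the U-statistic with kernel $h_2$. Write $\sigma^2=\mathbb Eh_1^2$ and $s^2=\operatorname{Var}h(X_1,X_2)$. The law $P$ is *degenerate* if $\sigma=0$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$ or $L^2(P^2)$. Let $K$ be the integral operator with kernel $h_2$. Its nonzero eigenvalues $\lambda_j$ are ordered by decreasing modulus, and the corresponding eigenfunctions $\psi_j$ are orthonormal and centered.

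**Moment classes.** Fix $q>1$ and put $\Psi(x)=x^2\log^q(e+x^2)$. Let $\mathcal P=\mathcal P(q,M)$ consist of the laws with $0<s<\infty$ and
$$\mathbb E\Psi\{(h-\theta)/s\}\le M,\qquad \mathbb E\Psi(h_1/\sigma)\le M,$$
where $h_1/\sigma$ is read as $0$ if $\sigma=0$. There is no lower bound on $\sigma$.

Every law with $s>0$ and $\mathbb E\Psi(h)<\infty$ lies in such a class. In particular, the moment hypotheses of both main theorems of [2] imply ours. Some uniform tail condition is needed already for a mean [1].

**Gaussian boundaries.** Fix $\alpha\in(0,1)$. Let $b:[1,\infty)\to(0,\infty)$ be continuous and satisfy
$$\liminf_{t\to\infty}\frac{b(t)^2}{\log\log t}>2,\qquad \alpha_b:=\mathbb P\{\exists t\ge1:\ |W(t)|>\sqrt t\,b(t)\}\le\alpha,\tag{1}$$
where $W$ is a standard Brownian motion. Two-sided stitched boundaries [10] qualify. So does $b(t)=\sqrt{a^2+\log t}$ with $2\{1-\Phi(a)+a\phi(a)\}=\alpha$, where $\Phi$ and $\phi$ are the normal distribution function and density. For the latter, $\alpha_b=\alpha$ [20].

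## 3 Main results

**Construction.** For $n\ge m\ge8$ set
$$L_n=\log\lfloor\log_2n\rfloor,\qquad \epsilon_n=e^{-\sqrt{L_n}},\qquad \rho_n^2=(2L_n+L_n^{3/4})/n.$$
Thus $L_n=\log\log n+O(1)$. Give $\mathbb R^n$ the inner product $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$, and let $\mathbf 1$ be the vector of ones.

Let $\widehat K$ be the matrix with zero diagonal and off-diagonal entries $\{h(X_i,X_l)-U_n\}/(n-1)$, and let $\hat\lambda_j$ be its eigenvalues. Put
$$\hat h=\widehat K\mathbf 1,\qquad \hat\sigma=\|\hat h\|_n,\qquad \hat s^2=\sum_j\hat\lambda_j^2 .$$
Here $\hat\sigma^2$ is the jackknife estimator used in [2], and $\langle\mathbf 1,\hat h\rangle_n=0$. We intersect three intervals.

The *Wald interval* is that of [2], with a switch:
$$I_n^{\rm W}=\big[U_n\pm2\hat\sigma\,b(n/m)/\sqrt n\big]\ \text{ if }\hat\sigma\ge\hat s\,n^{-1/4},\qquad I_n^{\rm W}=\mathbb R\ \text{ otherwise}.$$

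The *reweighting interval* is
$$I_n^{\rm R}=\Big\{U_n+\langle v,\widehat Kv\rangle_n+x:\ \|v-\mathbf 1\|_n\le\rho_n,\ \ |x|\le \hat\sigma/\sqrt n+\hat sL_n^{3/4}/n\Big\}.$$

For the *spectral interval*, form the matrices $(\pm\widehat K-\epsilon_n\hat sI)_+$ by taking positive parts of eigenvalues, and define
$$\widehat V^\pm=\frac1n\sum_{i\ne l}\big[(\pm\widehat K-\epsilon_n\hat sI)_+\big]_{il},\qquad \widehat B^2=\sum_j\min(\hat\lambda_j^2,\epsilon_n^2\hat s^2).$$
Then $I_n^{\rm S}=[U_n\pm r_n]$, where
$$r_n=\frac{5\hat\sigma^2}{\hat s}+|\widehat V^+|+|\widehat V^-|+\frac1n\Big(\frac{100\,\hat s}{\sqrt\alpha}+16\sqrt{L_n}\,\widehat B\Big).$$

Our confidence sequence is
$$C_n=I_n^{\rm W}\cap I_n^{\rm R}\cap I_n^{\rm S},$$
with $C_n=\{U_n\}$ if $\hat s=0$. It is always an interval containing $U_n$.

To motivate $I_n^{\rm S}$, consider a Gaussian sample mean $Y_n=\mu+\xi_n$ with unit-variance data. The likelihood ratio of $0$ against the true $\mu$ is a martingale. Hence $\xi_n^2\le Y_n^2+2\Gamma/n$ for all $n$, where $\Gamma$ has an exponential tail and does not depend on $n$. The unobserved quadratic error is therefore bounded by an observed one, with no iterated logarithm. The statistics $\widehat V^\pm$ play the role of $Y_n^2$ for a growing number of eigendirections.

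**Theorem 1 (coverage).** *For every $q>1$ and $M<\infty$,*
$$\liminf_{m\to\infty}\ \inf_{P\in\mathcal P(q,M)}\mathbb P(\forall n\ge m:\ \theta\in C_n)\ge1-\alpha .$$
*At a fixed nondegenerate $P\in\mathcal P$ the coverage probability tends to $1-\alpha_b$. At a fixed degenerate $P\in\mathcal P$ it tends to $1$.*

The level is not divided among the three intervals. Asymptotically, $I_n^{\rm S}$ can fail only when $m\sigma^2/s^2$ stays bounded, $I_n^{\rm W}$ can fail only when this quantity diverges, and $I_n^{\rm R}$ does not fail.

**Non-degenerate case.**

**Theorem 2.** *Let $P\in\mathcal P$ be nondegenerate and fix $m$. Almost surely, both $\sup C_n-U_n$ and $U_n-\inf C_n$ are asymptotic to $2\sigma\sqrt{2\log\log n/n}$.*

This holds for every $b$ satisfying (1). The sequence thus combines the exact level of the mixture boundary with a smaller limiting width than either boundary in [2].

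**Degenerate case.** Let $B_n^2=\sum_j\min(\lambda_j^2,\epsilon_n^2s^2)$, and write $|C_n|$ for the length of $C_n$.

**Theorem 3.** *There is $n_0=n_0(q,M)$ such that, for every degenerate $P\in\mathcal P(q,M)$ and all $n\ge\max(m,n_0)$,*
$$\mathbb E|C_n|\le\frac1n\Big(\frac{220\,s}{\sqrt\alpha}+32\sqrt{L_n}\,B_n\Big).$$
*In particular, $\mathbb E|C_n|=o(\sqrt{\log\log n}/n)$ at every degenerate $P\in\mathcal P$. If also $\sum_j\lambda_j^2\log^2j<\infty$, then $\mathbb E|C_n|=O(1/n)$.*

Summable eigenvalues satisfy $|\lambda_j|=O(1/j)$. The rate $1/n$ therefore holds under the hypotheses of [2, Theorem 6], without their conditions on the diagonal of $h$ or on spectral estimation.

**Local degeneracy.** Define
$$\Theta_n=\big\{\theta+2\langle h_1,v\rangle+\langle v,Kv\rangle:\ \mathbb Ev=0,\ \|v\|^2\le2L_n/n\big\}.$$
This is the range of $\theta$ over a $\chi^2$ ball of signed perturbations $(1+v)\,dP$.

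**Theorem 4.** *(a) Uniformly over $P\in\mathcal P$,*
$$\sup_{x\in C_n}\operatorname{dist}(x,\Theta_n)=o_P\big(\sigma\sqrt{L_n/n}+sL_n/n\big).$$
*(b) Suppose that $h$ is positive semidefinite, and fix $\delta>0$. Then $\mathbb P(\inf C_n>0)\to1$ uniformly over the laws in $\mathcal P$ with $\lambda_1\ge\delta s$ and $\theta\ge(1+\delta)\,2\lambda_1L_n/n$.*

For comparison, the leading term of the stitched boundary in [2] exceeds $2(\sum_{\lambda_j>0}\lambda_j)L_n/n$.

**Lower bounds.** Fix $P\in\mathcal P$ and a bounded centered function $u$ with $\|u\|=1$. For small $|t|$ let $dP_t=(1+tu)\,dP$, so that
$$\theta(P_t)=\theta(P)+2t\langle h_1,u\rangle+t^2\langle u,Ku\rangle.\tag{2}$$

**Theorem 5.** *Let $J_n$ be any intervals computed from $X_1,\dots,X_n$.*

*(a) Suppose that $P$ is degenerate and $\langle u,Ku\rangle\ne0$. For small $t_0>0$, the laws $P_t$ with $|t|\le t_0$ lie in one class $\mathcal P(q,M')$. If $\alpha<1/2$ and*
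$$\liminf_n\inf_{|t|\le t_0}\mathbb P_t\{\theta(P_t)\in J_n\}\ge1-\alpha,$$
*then $\liminf_nn\,\mathbb E_P|J_n|>0$.*

*(b) Suppose that $\mathbb P_P\{\exists n\ge m:\theta(P)\notin J_n\}\le\alpha$ for some $m$. Let $0<\kappa<1$ and $t_n=\kappa\sqrt{2L_n/n}$. Then*
$$\liminf_n\mathbb P_{t_n}\{\theta(P)\notin J_n\}\le\alpha .$$

Part (a) shows that the rate $1/n$ in Theorem 3 is optimal among uniformly valid intervals, sequential or not.

In part (b), take $u$ close to $h_1/\sigma$ at a nondegenerate law, or close to $\psi_1$ at a degenerate law. By (2), the constant in Theorem 2 cannot be lowered locally uniformly, and the threshold in Theorem 4(b) cannot be lowered. So the iterated logarithm is needed at distance of order $\sqrt{L_n/n}$ from a degenerate law, although it is not needed at that law.

**Implementation.** One eigendecomposition of $\widehat K$ gives $r_n$. It also gives the endpoints of $I_n^{\rm R}$, which are the optimal values of two trust-region problems [17]. The procedure does not use $q$, $M$ or the values $h(x,x)$.

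## 4 Examples

**Sample variance.** For $h(x,y)=(x-y)^2/2$ it suffices that $\mathbb EX^4\log^q(e+|X|)<\infty$, whereas [2] needs eight moments. For Bernoulli$(p)$ data with $\delta\le p\le1-\delta$, the function $h_1/\sigma$ is uniformly bounded. Coverage is therefore uniform across the degenerate point $p=1/2$, where the expected length is $O(1/n)$.

**Gini mean difference.** For $h(x,y)=|x-y|$, the condition $\mathbb E\Psi(X)<\infty$ replaces a fourth moment.

**MMD.** For paired data and a bounded kernel with feature map $\varphi$, we have
$$h\{(x,y),(x',y')\}=\langle\varphi(x)-\varphi(y),\varphi(x')-\varphi(y')\rangle .$$
This kernel is bounded and positive semidefinite, so its eigenvalues are summable. The same sequence covers the squared MMD under the null and under alternatives. Its expected length under the null is $O(1/n)$, and Theorem 4(b) applies.

**Logarithmic energy.** For uniform data on $[0,1]$, the kernel $h(x,y)=-\log|2\sin\pi(x-y)|$ is degenerate and has all moments. Its eigenvalues are $1/(2j)$, each with multiplicity two. They are not summable, so [2] and [15] do not apply. Theorem 3 still gives the rate $1/n$.

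## 5 Concluding remarks

Under mild spectral decay, neither continuous monitoring nor ignorance of the regime changes the order of the expected length at a degenerate law.

The results are asymptotic, and we have run no simulations. The constants in $r_n$ are not optimized and are too large for $I_n^{\rm S}$ to help at ordinary sample sizes. At an exactly degenerate law the sequence is conservative, so it does not replace the exact-size test of [15]. We have not settled whether the spectral condition for the rate $1/n$, or the logarithm in the moment condition, can be dropped. Kernels of higher degree and finite-sample guarantees are not treated.

## Appendix: Proofs

### A.1 Conventions and maximal inequalities

The procedure is equivariant under $h\mapsto ch+c'$ for $c>0$. We therefore take $s=1$, so that $2\sigma^2+\sum_j\lambda_j^2=1$.

For a centered $f$, write $\xi(f)=n^{-1}\sum_{i\le n}f(X_i)$, and put $\xi_j=\xi(\psi_j)$. Let $U_n(g)$ be the average of a kernel $g$ over tuples of distinct indices. A kernel is *canonical* if it integrates to zero in each argument. Inside $\langle\cdot,\cdot\rangle_n$, a function stands for its vector of sample values.

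*Epoch $k$* is the range $N\le n<2N$, where $N=2^k$. The quantities $L=L_n=\log k$ and $\epsilon=\epsilon_n$ are constant on it. Bounds are uniform over $\mathcal P$ and are meant for large $k$. We use three conventions.

- A statement holds *typically* if the probability that it fails somewhere in epoch $k$ is $O(k^{-1}L^{-2})$. This bound is summable. So the statement holds for all $n\ge m$ with probability tending to one uniformly, and almost surely for all large $n$.
- A deterministic quantity is *slow* if it is $O(\epsilon^{-C})$ for some fixed $C$. Powers of $L$ are slow, and slow quantities are at most $k^{o(1)}$. The letter $S$ denotes a slow quantity that may change from line to line.
- We write $Z_n=o^*(c_n)$ if, for every fixed $p$, typically $|Z_n|\le\epsilon^pc_n$. This relation is preserved under multiplication by $S$.

When applied to random quantities, $O(\cdot)$ and $o(\cdot)$ denote bounds that hold typically.

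Put $\bar h=h_1/\sigma$, $H(x)=\|h_2(x,\cdot)\|$ and $G=1+|\bar h|+H$. The function $y\mapsto y\log^q(e+y)$ is convex, and $\Psi(xy)\le2^q\Psi(x)\Psi(y)$. Jensen's inequality therefore gives $\mathbb E\Psi(h_2)+\mathbb E\Psi(G)=O(1)$.

Call $f$ *admissible* if it is centered, depends only on $(P,k)$, and satisfies $|f|\le SG$. Since $|Kf|\le\|f\|H$, the function $Kf$ is admissible whenever $f$ is. Likewise, $\psi_j$ is admissible whenever $1/|\lambda_j|$ is slow.

U-statistics are reverse martingales [21], so Doob's inequality gives, for $p\ge1$,
$$\mathbb P\Big(\sup_{n\ge N}|U_n(g)-\mathbb Eg|>x\Big)\le x^{-p}\,\mathbb E|U_N(g)-\mathbb Eg|^p.\tag{3}$$
For a kernel of degree $r$ we have $\operatorname{Var}U_N(g)\le r\mathbb Eg^2/N$. For a canonical kernel of degree two, the variance is at most $2\mathbb Eg^2/\{N(N-1)\}$.

We also use Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ [4]. It holds because the derivative of $\log(1+x+x^2/3)-x+x^2/6$ has the sign of $x$. For centered $f\in L^2(P)$, it shows that both products $\prod_{i\le n}\exp\{\pm f(X_i)-f(X_i)^2/6-\|f\|^2/3\}$ are supermartingales. By Ville's inequality, there is a random variable $\Gamma(f)\ge0$, with $\Gamma(0)=0$, such that
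$$|\xi(f)|\le\tfrac16\|f\|_n^2+\tfrac13\|f\|^2+\Gamma(f)/n\quad\text{for all }n,\qquad \mathbb P\{\Gamma(f)>t\}\le2e^{-t}.\tag{4}$$

**Lemma 1.** *Let $g$ depend only on $(P,k)$.*

*(a) If $g$ is canonical of degree $r\in\{1,2\}$ and $\mathbb Eg^2\le Sk^{-q}$, then $U_n(g)=o^*(n^{-r/2})$.*

*(b) If $g$ has degree at most four, and either $\mathbb E\Psi(|g|^{1/2})\le S$ or $|g|\le N^{1/4}$, then $U_n(g)=\mathbb Eg+o^*(1)$.*

*Both statements hold simultaneously for a slow number of kernels.*

*Proof.* For (a), use (3) with $p=2$. For (b), truncating $g$ at $N^{1/4}$ gives
$$\mathbb E|U_N(g)-\mathbb Eg|\le2N^{-1/4}+Sk^{-q},$$
and we use (3) with $p=1$. In both cases the failure probability in epoch $k$ is at most $Sk^{-q}$. Since $q>1$, a union over a slow number of kernels is harmless. ∎

### A.2 Linear and quadratic statistics

**Lemma 2.** *Parts (a) and (b) hold simultaneously for a slow number of admissible functions.*

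*(a) We have $\langle f,f'\rangle_n=\langle f,f'\rangle+o^*(1)$ and $\xi(f)=o^*(1)$. Also $U_n=\theta+o^*(1)$ and $\hat s=1+o^*(1)$.*

*(b) If $\|f\|\le c$ for a deterministic $c\ge\epsilon$, then typically $|\xi(f)|\le3c\sqrt{L/n}$.*

*(c) If $f_1,\dots,f_d$ are admissible and orthonormal, and $d\le L^{2/3}+1$, then*
$$n\sum_i\xi(f_i)^2\le2L+O(L^{2/3}\log L).$$

*Proof.* Part (a) follows from Lemma 1(b) and the identity
$$\hat s^2=\frac n{n-1}\big\{U_n((h-\theta)^2)-(U_n-\theta)^2\big\}.$$

For (b), apply (4) to $xf$ with $x=\sqrt{L/N}/c$. Except with probability $2k^{-2}$ we have $\Gamma(xf)\le2L$. Then
$$|\xi(f)|\le\{\tfrac12+o(1)\}xc^2+\frac{2L}{nx}\le3c\sqrt{L/n}.$$

For (c), put $w=\sum_i\xi(f_i)f_i$. By (b), typically $\|w\|\le L/\sqrt N$. In the span of the $f_i$, the ball of this radius has an $N^{-1/2}$-net with at most $(3L)^d$ points. Except with probability $2k^{-1}L^{-2}$, every point $f$ of the net satisfies
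$$\Gamma(f)\le L+2\log L+d\log(3L).$$
Take the point $f$ nearest to $w$. Since $\xi(f)=\langle w,f\rangle$, inequality (4) and part (a) give
$$\tfrac n2\|w\|^2=n\xi(f)-\tfrac n2\|f\|^2+\tfrac n2\|f-w\|^2\le\Gamma(f)+2.\qquad∎$$

The next bound is of the type proved in [7]. We give a direct proof because the procedure needs explicit constants.

**Lemma 3.** *Let $g$ be a symmetric canonical kernel of degree two, depending only on $(P,k)$, with $\mathbb E\Psi(g)\le S$. Typically,*
$$n|U_n(g)|\le16\sqrt L\,\|g\|+22L\,\|g\|_{\rm op}+o^*(1).$$
*In particular, $R_n=O(L/n)$.*

*Proof.* Put $c_k=\exp(k/L^2)$, and let $g'$ be the canonical projection of $g1\{|g|\le c_k\}$. Then $|g'|\le4c_k$ and $\|g-g'\|^2\le Sk^{-q}$. By Lemma 1(a), it suffices to treat $g'$.

Let $p$ be the even integer in $[2L,2L+2)$, and put $T=N^{-1}\sum_{i\ne l\le N}g'(X_i,X_l)$. Let $\chi=\sum_j\lambda_j'(Z_j^2-1)$, where the $\lambda_j'$ are the eigenvalues of $g'$ and the $Z_j$ are independent standard normals.

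Expand $\mathbb ET^p$ according to the partition of the $2p$ index positions into groups of equal indices. Partitions with a singleton contribute zero. By Wick's formula, the pairings contribute $N^{-p}N(N-1)\cdots(N-p+1)\,\mathbb E\chi^p$. There are at most $(2p)^{2p}$ other partitions, and each has at most $p-1$ blocks. Therefore
$$\|T\|_p\le\|\chi\|_p+16p^2c_kN^{-1/p}=\|\chi\|_p+o^*(1).$$

The standard bound
$$\log\mathbb Ee^{x\chi}\le \frac{x^2\|g'\|^2}{1-2|x|\,\|g'\|_{\rm op}}$$
gives $\mathbb P(|\chi|>2\|g'\|\sqrt t+2\|g'\|_{\rm op}t)\le2e^{-t}$, as in [12]. If $Z$ is a standard exponential variable, then $\|Z+\log2\|_p\le p$ for $p\ge4$. Hence $\|\chi\|_p\le2\sqrt p\,\|g'\|+2p\|g'\|_{\rm op}$.

By (3), except with probability $e^{-p}\le k^{-2}$, we have $n|U_n(g')|\le2eN\|T\|_p/(N-1)$ throughout the epoch. The claim follows because $4e\sqrt2<16$ and $8e<22$. ∎

For any eigenfunction with $1/|\lambda_j|$ slow, Lemma 2(a) also gives
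$$U_n(\psi_j\otimes\psi_j)=\frac{n\xi_j^2-\|\psi_j\|_n^2}{n-1}=\xi_j^2-\frac1n+o^*(1/n).\tag{5}$$

### A.3 The Gram matrix

Let $[g]$ be the matrix with zero diagonal and off-diagonal entries $g(X_i,X_l)/(n-1)$. Put $z=[h_2]\mathbf 1$ and $\omega=\hat\sigma+n^{-1/2}$. Direct calculation gives
$$\hat h=\tfrac{n-2}{n-1}\{h_1-\xi(h_1)\mathbf 1\}+z-R_n\mathbf 1,\qquad \langle z,\mathbf 1\rangle_n=R_n,\qquad \mathbb E\|z\|_n^2\le\tfrac1{n-1}.\tag{6}$$

**Lemma 4.** *Typically,*
$$|\hat\sigma-\sigma|\le o^*(\sigma)+k/\sqrt n,\qquad \sigma\le2\hat\sigma+4\sqrt{L/n}.$$
*Simultaneously for a slow number of admissible $f$,*
$$\langle f,\hat h\rangle_n=\langle f,h_1\rangle+\xi(Kf)+o^*(\omega).\tag{7}$$

*Proof.* Given $X_i$, the sums $\sum_{l\le n,\,l\ne i}h_2(X_i,X_l)$ form a martingale in $n$. Doob's inequality, summed over $i$, gives $\mathbb E\max_{N\le n<2N}\|z\|_n^2=O(1/N)$. Thus typically $\|z\|_n\le k/\sqrt n$. The first claim now follows from (6) and Lemma 2(a). Using (6) and Lemma 3, we also have $\|z\|_n\le\omega+2\sigma$ typically.

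Put $\tilde f=f1\{G\le N^{1/8}\}$, so that $\|f-\tilde f\|^2\le Sk^{-q}$. Lemma 1 gives
$$\|f-\tilde f\|_n=o^*(1),\qquad \xi(K(f-\tilde f))=o^*(n^{-1/2}).$$
The kernel $g(x,y)=\tilde f(x)h_2(x,y)-K\tilde f(y)$ is canonical, and $\mathbb Eg^2\le SN^{1/4}$. Lemma 1(a), applied to $g/\sqrt N$, gives
$$\langle\tilde f,z\rangle_n=\xi(K\tilde f)+U_n(g)=\xi(K\tilde f)+o^*(n^{-1/2}).$$
Hence $\langle f,z\rangle_n=\xi(Kf)+o^*(\omega+\sigma)$. By (6) and Lemma 2(a), formula (7) holds with error $o^*(\omega+\sigma)$.

Now take $f=\bar h$ and bound $\xi(K\bar h)$ by Lemma 2(b). This proves $\sigma\le2\hat\sigma+4\sqrt{L/n}$. In particular $\sigma\le S\omega$, so the error in (7) is $o^*(\omega)$. ∎

Lemmas 2–4 show that, at times with $\sigma\ge n^{-1/3}$,
$$\hat\sigma=\sigma\{1+o(1)\},\qquad R_n=o(\sigma/\sqrt n),\qquad |U_n-\theta|=O(\sigma\sqrt{L/n})=o(\sigma^2).\tag{8}$$

**Lemma 5.** *Fix $p\ge1$, and put $\eta=\epsilon^p$ and $d=\#\{j:|\lambda_j|>\eta\}$. Typically there are vectors $v_1,\dots,v_d$, orthonormal for $\langle\cdot,\cdot\rangle_n$, with $\|v_j-\psi_j\|_n=o^*(1)$ and*
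$$\|\widehat K-A\|_{\rm op}\le2\sqrt\eta+3\sigma,\qquad A=\sum_{j\le d}\lambda_j\langle v_j,\cdot\rangle_nv_j .$$

*Proof.* The number $d\le\eta^{-2}$ is slow. By Lemma 2(a), the empirical Gram matrix of $\psi_1,\dots,\psi_d$ is $I+o^*(1)$. Multiplying by its inverse square root gives the $v_j$.

The Hilbert–Schmidt norm of $\widehat K-[h_2]$ is at most
$$\sqrt{n/(n-1)}\,\big(2\|h_1\|_n+|U_n-\theta|\big)\le3\sigma+o^*(1).$$
Write $h_2=\sum_{j\le d}\lambda_j\psi_j\otimes\psi_j+g$. The matrix of the finite sum differs from $A$ by $o^*(1)$ in operator norm. Indeed, the omitted diagonal entries are at most $S\max_{i\le n}G(X_i)^2/n$, and by Lemma 1(b),
$$\max_{i\le n}G(X_i)^2/n\le N^{-3/4}+\|G1\{G>N^{1/8}\}\|_n^2=o^*(1).$$

It remains to bound $[g]$. Note that $\mathbb E\Psi(g)\le S$. Put $g'=g1\{|g|\le N^{1/16}\}$. Then $\|g-g'\|^2\le Sk^{-q}$, and Lemma 1(b) gives $\|[g-g']\|_{\rm HS}=o^*(1)$.

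In $\operatorname{tr}[g']^4$, terms with a repeated index contribute $O(N^{-3/4})$. Up to a factor $1+O(1/n)$, the remaining terms form a degree-four U-statistic whose kernel is bounded by $N^{1/4}$. Its mean is $\|g'\|_{S_4}^4$, where $S_4$ denotes the Schatten norm. Since $\sum_{j>d}\lambda_j^4\le\eta^2$, we have $\|g'\|_{S_4}\le\sqrt\eta+\|g-g'\|$. Lemma 1(b) now gives $\|[g']\|_{\rm op}\le\sqrt\eta+o^*(1)$. ∎

Define
$$\mu_j=\langle h_1,\psi_j\rangle/\lambda_j,\qquad Y_j=\mu_j+\xi_j,\qquad a_j^\pm=(\pm\lambda_j-\epsilon)_+,$$
and put $V^\pm=\sum_ja_j^\pm(Y_j^2-1/n)$.

**Lemma 6.** *At times with $\sigma<n^{-1/3}$, we have $\widehat V^\pm=V^\pm+o^*(\omega^2)$ and $\widehat B=B_n+o^*(1)$.*

*Proof.* Let $F$ vanish on $[-\epsilon,\epsilon]$ and be $c$-Lipschitz on $[-1,1]$. Let $A,A'$ be symmetric with Hilbert–Schmidt norms at most one, and with orthonormal eigenpairs $(x_i,e_i)$ and $(x_l',e_l')$. Each has at most $\epsilon^{-2}$ eigenvalues outside $[-\epsilon,\epsilon]$. Therefore
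$$\begin{aligned}
\|F(A)-F(A')\|_{\rm HS}^2&=\sum_{i,l}\{F(x_i)-F(x_l')\}^2\langle e_i,e_l'\rangle_n^2\\
&\le c^2\sum_{|x_i|\vee|x_l'|>\epsilon}\langle e_i,(A-A')e_l'\rangle_n^2\le2c^2\epsilon^{-2}\|A-A'\|_{\rm op}^2 .
\end{aligned}$$
The difference has rank at most $2\epsilon^{-2}$, so its trace norm is at most $2c\epsilon^{-2}\|A-A'\|_{\rm op}$.

Apply this with $A'=\widehat K/\hat s$, with $A$ from Lemma 5, and with
$$F_1(x)=(\pm x-\epsilon)_+/x^2,\qquad F_2(x)=(\pm x-\epsilon)_+,\qquad F_3(x)=(x^2-\epsilon^2)_+ .$$
For each of these, $c\le2\epsilon^{-2}$. Because $\hat h=\widehat K\mathbf 1$,
$$\widehat V^\pm=\hat s^{-1}\langle\hat h,F_1(A')\hat h\rangle_n-\hat s\operatorname{tr}F_2(A')/n,\qquad \widehat B^2=\hat s^2\{1-\operatorname{tr}F_3(A')\}.$$
Replacing $A'$ by $A$ and $\hat s$ by $1$ changes these by $O(\epsilon^{p/2-4}\omega^2)$ and $O(\epsilon^{p/2-4})$, respectively.

By (7), $\langle v_j,\hat h\rangle_n=\lambda_jY_j+o^*(\omega)$, and the left side has modulus at most $\hat\sigma$. Also $F_1(\lambda_j)\lambda_j^2=a_j^\pm$ and $1-\operatorname{tr}F_3(A)=B_n^2+2\sigma^2$. Since $p$ is arbitrary, both claims follow. ∎

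### A.4 Coverage of the three intervals

We first fix a low-dimensional subspace. Put $d_0=\#\{j:|\lambda_j|>L^{-1/3}\}$, so that $d_0\le L^{2/3}$. Let $h^\perp$ be the component of $\bar h$ orthogonal to $\psi_1,\dots,\psi_{d_0}$. Set $\psi_0=h^\perp/\|h^\perp\|$ if $\|h^\perp\|\ge1/L$, and $\psi_0=0$ otherwise.

The functions $\psi_0,\dots,\psi_{d_0}$ are admissible, and $\|K\psi_0\|\le L^{-1/3}$. The distance from $h_1$ to their span is at most $\sigma/L$. By Lemma 5, simultaneously for all $w\in\mathbb R^n$,
$$\langle w,\widehat Kw\rangle_n=\sum_{j=1}^{d_0}\lambda_j\langle w,\psi_j\rangle_n^2+O\{(L^{-1/3}+\sigma)\|w\|_n^2\}.\tag{9}$$

**Lemma 7.** *Typically $\theta\in I_n^{\rm R}$.*

*Proof.* Let $w=\sum_{j=0}^{d_0}\xi_j\psi_j$ and $T=\sum_{j=1}^{d_0}\lambda_j\xi_j^2$. By Lemma 2(a) and (c), typically $\|w\|_n\le\rho_n$.

Apply Lemma 3 to $h_2-\sum_{j=1}^{d_0}\lambda_j\psi_j\otimes\psi_j$. Together with (5) and $\sum_{j=1}^{d_0}|\lambda_j|\le L^{1/3}$, this gives
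$$U_n-\theta=2\xi(h_1)+T+O(L^{2/3}/n).$$
Next, (7) gives
$$\langle w,\hat h\rangle_n=\langle w,h_1\rangle+T+\xi_0\,\xi(K\psi_0)+o^*(\omega/\sqrt n).$$
By Lemma 2(b), $\langle w,h_1\rangle=\xi(h_1)+O(\sigma/\sqrt{nL})$ and $\xi_0\,\xi(K\psi_0)=O(L^{2/3}/n)$. Finally, (9) and Lemma 2(a) give
$$\langle w,\widehat Kw\rangle_n=T+O(L^{2/3}/n+\sigma L/n).$$

Take $v=\mathbf 1-w$. Since $\sigma\le2\hat\sigma+4\sqrt{L/n}$,
$$\langle v,\widehat Kv\rangle_n=-2\langle w,\hat h\rangle_n+\langle w,\widehat Kw\rangle_n=\theta-U_n+O(L^{2/3}/n)+o(\hat\sigma/\sqrt n).$$
The error is within the allowance in the definition of $I_n^{\rm R}$. ∎

In the next two lemmas the law $P_m\in\mathcal P$ may vary with $m$, and $\sigma_m$ is its value of $\sigma$.

**Lemma 8.** *The probability that $\theta\notin I_n^{\rm S}$ for some $n\ge m$ has upper limit at most $\alpha$. It tends to zero if $m\sigma_m^2\to\infty$, or if $\sigma_m=0$ for all $m$.*

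*Proof.* At times with $\sigma\ge n^{-1/3}$, typically $|U_n-\theta|\le r_n$ by (8). We consider the remaining times.

*Step 1: the linear term.* By (4) and $\|Kh_1\|\le\sigma$,
$$|\xi(Kh_1)|\le\sigma^2/2+\Gamma(Kh_1)/n+o^*(\omega^2).$$
By (7),
$$\sigma^2+\xi(Kh_1)+o^*(\omega^2)=\langle h_1,\hat h\rangle_n\le\tfrac14\|h_1\|_n^2+\hat\sigma^2 .$$
Combining these two bounds, and then applying (4) to $h_1$, we obtain
$$\sigma^2\le4\hat\sigma^2+4\Gamma(Kh_1)/n+o^*(\omega^2),\tag{10}$$
$$2|\xi(h_1)|\le4\hat\sigma^2+\{4\Gamma(Kh_1)+2\Gamma(h_1)\}/n+o^*(\omega^2).\tag{11}$$

*Step 2: the large eigenvalues.* Fix a sign and omit it from the notation. Define
$$g=\sum_ja_j\psi_j\otimes\psi_j,\qquad Q=U_n(g),\qquad D=\sum_ja_j\mu_j^2,\qquad f=\sum_ja_j\mu_j\psi_j .$$
By (5),
$$V=Q+D+2\xi(f)+o^*(1/n).\tag{12}$$

For $0<y\le1$, put $f_y=\sum_{j:\pm\lambda_j>y}\mu_j\psi_j$. These functions do not depend on the epoch. Moreover,
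$$f=\int_\epsilon^1f_y\,dy,\qquad D=\int_\epsilon^1\|f_y\|^2dy .$$
Uniformly in $y\ge\epsilon$, we have $\|f_y\|\le\sigma/\epsilon$, and hence $\|f_y\|_n^2=\|f_y\|^2+o^*(\omega^2)$. Apply (4) to $f_y/2$ and integrate over $y$. This gives
$$2|\xi(f)|\le D/2+4\bar\Gamma/n+o^*(\omega^2),\qquad \bar\Gamma=\int_0^1\Gamma(f_y/2)\,dy.\tag{13}$$
The variable $\bar\Gamma$ does not depend on $n$.

Fix $\tau>0$. Let $\mathcal A_m$ be the event that, for some sign and some epoch meeting $[m,\infty)$, we have $ND>\tau$ and $|Q|>D/4$ at some time in that epoch.

Since $\epsilon$ decreases, $D$ is nondecreasing in $k$. Thus $ND$ at least doubles from each epoch to the next, and
$$\sum_{k:\,ND>\tau}(ND)^{-2}\le\frac4{3\tau^2}.$$
Also $\|g^\pm\|^2\le\sum_{\pm\lambda_j>0}\lambda_j^2$, and these two bounds add up to at most one. By (3) with $p=2$, for large $m$,
$$\mathbb P(\mathcal A_m)\le\sum_\pm\ \sum_{k:\,ND>\tau}\frac{32\|g^\pm\|^2}{N(N-1)D^2}\le\frac{43}{\tau^2},\tag{14}$$
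where the inner sum runs over epochs meeting $[m,\infty)$.

Outside $\mathcal A_m$ we combine (12) and (13) in two cases.

- If $ND\le\tau$, then $D\le2\tau/n$. So $|Q-V|\le(3\tau+4\bar\Gamma)/n+o^*(\omega^2)$.
- If $ND>\tau$, then $|Q|\le D/4$. So $V\ge D/4-4\bar\Gamma/n+o^*(\omega^2)\ge|Q|-4\bar\Gamma/n+o^*(\omega^2)$.

In either case,
$$|Q|\le|V|+(3\tau+4\bar\Gamma)/n+o^*(\omega^2).\tag{15}$$

*Step 3: the small eigenvalues.* The kernel $h_2-g^++g^-$ has norm $B_n$ and operator norm at most $\epsilon$. Since $L\epsilon\to0$, Lemma 3 gives
$$|R_n-Q^++Q^-|\le\{16\sqrt L\,B_n+o(1)\}/n.\tag{16}$$

*Step 4: conclusion.* Put
$$\Xi=4\Gamma(Kh_1)+2\Gamma(h_1)+4\bar\Gamma^++4\bar\Gamma^- .$$
Combine (11), (15), (16) and Lemma 6. Outside $\mathcal A_m$ and an event of vanishing probability, at all the remaining times $n\ge m$,
$$|U_n-\theta|\le r_n-\frac{\hat\sigma^2}2+\frac1n\Big(6\tau+\Xi-\frac{99}{\sqrt\alpha}\Big).\tag{17}$$

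The variable $\Xi/14$ is a weighted average of variables $\Gamma(\cdot)$. By (4) and convexity, $\mathbb E(\Xi/14-t)_+\le2e^{-t}$ for $t\ge0$. Markov's inequality then gives
$$\mathbb P\{\Xi>14(1+t)\}\le2e^{-t}.$$
Take $t=\log(4/\alpha)$ and $\tau=10/\sqrt\alpha$. Then $14(1+t)\le34/\sqrt\alpha$ and $6\tau=60/\sqrt\alpha$. By (14) and (17), the failure probability is at most $0.43\alpha+\alpha/2+o(1)$.

Suppose that $m\sigma_m^2\to\infty$. By (10) and the uniform tightness of $\Xi$, we have $\inf_{n\ge m}n\hat\sigma^2\to\infty$ in probability. So (17) bounds the failure probability by $43/\tau^2+o(1)$ for every $\tau$, and this probability tends to zero.

Finally, if $\sigma_m=0$, then $D=0$ and $\Xi=0$. The event $\mathcal A_m$ is empty, and (17) applies with $\tau=1$. ∎

**Lemma 9.** *The probability that $\theta\notin I_n^{\rm W}$ for some $n\ge m$ has upper limit at most $\alpha_b$. It tends to zero if $m\sigma_m^2$ is bounded. It tends to $\alpha_b$ at a fixed nondegenerate law.*

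*Proof.* By Lemma 4, typically $I_n^{\rm W}=\mathbb R$ unless $\sigma\ge n^{-1/3}$. Put $Z_{m,n}=\sqrt n\,|\xi(\bar h)|/b(n/m)$. When the switch is on, (8) and $\inf b>0$ give
$$\frac{|U_n-\theta|}{2\hat\sigma\,b(n/m)/\sqrt n}=\{1+o(1)\}Z_{m,n}+o(1).\tag{18}$$

By (1), we can choose $\beta>1$ and $c<1$ with $2\beta^3<c^2\liminf_t b(t)^2/\log\log t$. On the block $m\beta^i\le n<m\beta^{i+1}$, apply (4) to $x\bar h$ with $x^2=2\log i/(m\beta^i)$. If $\|\bar h\|_n^2\le\beta$ and $\Gamma(x\bar h)\le\beta\log i$, then
$$\sqrt n\,|\xi(\bar h)|\le\beta^{3/2}\sqrt{2\log i}.$$
The first condition holds typically. The second fails with probability at most $2i^{-\beta}$, which is summable. Since $\log i\sim\log\log(n/m)$, it follows that
$$\lim_{T\to\infty}\limsup_{m\to\infty}\ \sup_{P\in\mathcal P}\mathbb P(\exists n\ge Tm:\ Z_{m,n}>c)=0.\tag{19}$$

The variables $\bar h^2$ are uniformly integrable over $\mathcal P$. When $\sigma_m>0$, Donsker's theorem for triangular arrays therefore gives
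$$\max_{m\le n\le Tm}Z_{m,n}\ \Rightarrow\ \sup_{1\le t\le T}\frac{|W(t)|}{\sqrt t\,b(t)} .$$
The limit has no atoms. Indeed, given the increments after time $1$, it is a convex function of $W(1)$ with no flat piece.

Together with (18) and (19), this proves the first claim. It also proves the third, since at a fixed nondegenerate law the switch is almost surely on for all large $n$. If $m\sigma_m^2$ is bounded, then $\sigma_m\ge n^{-1/3}$ forces $n/m\to\infty$. The second claim then follows from (18) and (19). ∎

### A.5 Proofs of the theorems

**Proof of Theorem 1.** It suffices to consider a sequence $P_m\in\mathcal P$, and to pass to a subsequence along which $m\sigma_m^2$ is either bounded or tends to infinity. By Lemma 7, $I_n^{\rm R}$ fails with vanishing probability.

By Lemmas 8 and 9, the other two failure probabilities are asymptotically at most $\alpha$ and $0$ in the bounded case. They are at most $0$ and $\alpha_b$ in the divergent case. The same lemmas give the two limits at fixed laws. ∎

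**Proof of Theorem 2.** Almost surely $\hat\sigma\to\sigma>0$ and $\hat s\to1$. For $\|w\|_n\le\rho_n$,
$$\langle\mathbf 1+w,\widehat K(\mathbf 1+w)\rangle_n=2\langle\hat h,w\rangle_n+O(\hat s\rho_n^2).$$
So both half-widths of $I_n^{\rm R}$ are asymptotic to $2\sigma\rho_n$. By (1), $I_n^{\rm W}$ is eventually wider. So is $I_n^{\rm S}$, because $\liminf_n r_n\ge5\sigma^2$. ∎

**Proof of Theorem 3.** Here $\sigma=0$, so every $\mu_j$ vanishes. By (12) and Lemma 6, outside an event of probability $O(1/k)$,
$$r_n\le6\hat\sigma^2+|Q^+|+|Q^-|+\big(101/\sqrt\alpha+16\sqrt L\,B_n\big)/n .$$
By (6), $\mathbb E\hat\sigma^2\le1/(n-1)$. The variance bound for canonical kernels gives $\mathbb E|Q^+|+\mathbb E|Q^-|\le2/(n-1)$. Outside the exceptional event, the contribution to $n\mathbb E|C_n|$ is therefore at most
$$218/\sqrt\alpha+32\sqrt L\,B_n+o(1).$$

On the exceptional event we use
$$|C_n|\le|I_n^{\rm R}|\le4\hat\sigma\rho_n+2\hat s\rho_n^2+2\hat\sigma/\sqrt n+2\hat sL^{3/4}/n .$$
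Since $\mathbb E\hat s^2\le2$, the right side has $L^2$ norm $O(L/n)$. By Cauchy–Schwarz, this event contributes $O(L/\sqrt k)=o(1)$ to $n\mathbb E|C_n|$. This proves the stated bound.

Dominated convergence gives $B_n\to0$, which yields the first rate. For the second, take $d=\lceil1/\epsilon\rceil$, so that $\log^2d\ge L$. Then
$$LB_n^2\le2L\epsilon+\sum_{j>d}\lambda_j^2\log^2j\to0.\qquad∎$$

**Proof of Theorem 4.** (a) Put $\delta_n=\sigma\sqrt{L/n}+L/n$. By Chebyshev's inequality and (6), uniformly over $\mathcal P$,
$$U_n-\theta=O_P(\sigma/\sqrt n+1/n),\qquad \|\hat h-h_1\|_n=O_P(n^{-1/2}).$$
Hence every point of $I_n^{\rm R}$ lies within $o_P(\delta_n)$ of
$$\theta+2\langle h_1,w\rangle_n+\langle w,\widehat Kw\rangle_n$$
for some $w$ with $\|w\|_n\le\rho_n$.

Put $v=\sum_{j=0}^{d_0}\langle w,\psi_j\rangle_n\psi_j$. By Lemma 2(a) and (9), simultaneously for all such $w$, we have $\|v\|\le\{1+o(1)\}\rho_n$ and
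$$\langle h_1,w\rangle_n=\langle h_1,v\rangle+O(\sigma\rho_n/L),\qquad \langle w,\widehat Kw\rangle_n=\langle v,Kv\rangle+O\{(L^{-1/3}+\sigma)\rho_n^2\}.$$
Both errors are $o(\delta_n)$. Shrinking $v$ by a factor $1-o(1)$ achieves $\|v\|^2\le2L/n$ and costs a further $o(\delta_n)$.

(b) The form $\mathcal B(f,f')=\iint h(x,y)f(x)f'(y)\,dP(x)\,dP(y)$ is positive semidefinite. We have $\mathcal B(1,1)=\theta$. For centered $v$,
$$\mathcal B(1,v)=\langle h_1,v\rangle,\qquad \mathcal B(v,v)=\langle v,Kv\rangle\le\lambda_1\|v\|^2 .$$
Cauchy–Schwarz gives $\sigma^2\le\lambda_1\theta$ and
$$\inf\Theta_n\ge\big(\sqrt\theta-\sqrt{2\lambda_1L/n}\big)^2\ge\{1-(1+\delta)^{-1/2}\}^2\theta .$$
Under the stated conditions $\delta_n=O(\theta)$, so the error in part (a) is $o_P(\theta)$. ∎

**Proof of Theorem 5.** (a) Under $P_t$, the first projection is $t(Ku-t\langle u,Ku\rangle)$. Here $Ku\ne0$ and $|Ku|\le H$, and the densities $dP_t/dP$ tend uniformly to one as $t\to0$. This gives the common moment class.

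For $t=c/\sqrt n$, the total variation distance between $P_t^n$ and $P^n$ is at most $\frac12(e^{c^2}-1)^{1/2}$. Choose $c>0$ so that this is at most $(1-2\alpha)/2$. Under $P$, the interval $J_n$ then contains both $\theta(P)$ and $\theta(P_t)$ with probability at least $(1-2\alpha)/2-o(1)$. By (2), these values differ by $c^2|\langle u,Ku\rangle|/n$.

(b) Let $\nu$ be the first $n\ge m$ with $\theta(P)\notin J_n$. Put $n_i=i!$, so that $L_{n_i}\sim\log i$. Write $\mathbb P^{(i)}$ for probability under $P_t$ with $t=t_{n_i}$.

Since $n_{i-1}t_{n_i}^2\to0$, the laws of the first $n_{i-1}$ observations under $\mathbb P^{(i)}$ and $\mathbb P_P$ are $o(1)$ apart in total variation. Hence
$$\mathbb P^{(i)}(\nu\le n_{i-1})\le\alpha+o(1).$$
Under $\mathbb P^{(i)}$, the log likelihood ratio of the first $n_i$ observations has mean $\{\kappa^2+o(1)\}\log i$ and variance $O(\log i)$. Because $\kappa^2<\kappa$, the likelihood ratio exceeds $i^\kappa$ with probability $o(1)$. Therefore
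$$\mathbb P^{(i)}\{\theta(P)\notin J_{n_i}\}\le\mathbb P^{(i)}(\nu\le n_i)\le\alpha+o(1)+i^\kappa\,\mathbb P_P(n_{i-1}<\nu\le n_i).$$
The probabilities in the last term are summable, whereas $\sum_ii^{-\kappa}=\infty$. So that term has lower limit zero. ∎
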